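# The Optimal Empirical Bernstein Threshold for Sequential Inner-Product Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential two-sample test of Balsubramani and Ramdas sums inner products of disjoint pairs of observations and compares the sum with an empirical Bernstein threshold. That threshold, like its successors, is valid for all bounded random walks, which forces an additive term $L=\ln(1/\alpha)$. We determine how far it can be lowered for the inner-product walk itself. (a) In every dimension, Bernstein's inequality holds for the upper tail with the empirical variance $v$ in place of the true variance and no loss in constants. (b) In dimension $d$, the additive term can be reduced to order $\min\{L,\sqrt{dvL}+(\sqrt d\,vL^2)^{1/3}\}$, uniformly over time and with no iterated logarithm at small variances. (c) Every term is necessary, as null distributions built from expander graphs show. The resulting stopping time is minimax optimal among all tests that read these inner products, up to a constant at small variance and an iterated logarithm otherwise.

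## 1 Introduction

A sequential test watches a statistic as data arrive, and rejects the null hypothesis once the statistic passes a threshold. A lower threshold means an earlier decision, so one wants the lowest that still controls type I error.

Balsubramani and Ramdas [3] test whether streams $X_i,Y_i$ in the ball of radius $1/2$ have equal means. With $Z_i=X_i-Y_i$, they track
$$h_i=\langle Z_{2i-1},Z_{2i}\rangle,\qquad T_n=\sum_{i\le n}h_i,\qquad V_n=\sum_{i\le n}h_i^2 .$$
Their uniform empirical Bernstein inequality [3, Theorem 5] gives a level-$\alpha$ threshold of order
$$\ln(1/\alpha)+\sqrt{V_n\,[\ln(1/\alpha)+\ln\ln(e+V_n)]}.$$
The law of the iterated logarithm (LIL) accounts for the second term. The first guards against a large negative step that has not yet been seen, and no inequality for general bounded steps can remove it.

But these steps are not general. An inner product of two independent copies of a vector cannot be negatively skewed, because
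$$\mathbb E h^3=\|\mathbb E Z^{\otimes3}\|^2\ge0. \tag{1}$$
We ask how much the inner-product structure is worth. In summary:

- **(A)** In any dimension, the leading term $\sqrt{2vL}$ needs a correction of at most $L/3$, and none once $v\ge2L$.
- **(B)** In dimension $d$, the optimal threshold has order
$$\sqrt{vL}+\min\Big\{L,\ \sqrt{dvL}+(\sqrt d\,vL^2)^{1/3}\Big\}.$$
An iterated logarithm must be added to $L$ only at large $v$.
- **(C)** Up to constants and that iterated logarithm, no test based on $h_1,h_2,\dots$ has a better worst-case stopping time, even if it knows the alternative.

Section 2 gives the examples behind these rates, and Section 3 states the results. Sections 4 and 5 cover extensions and earlier work. The appendices contain the proofs.

## 2 A Skewed Coin

Consider a coin that shows a small value $p>0$ with probability $1/(1+p)$, and $-1$ otherwise. It has mean zero.

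**The coin as a step.** Suppose the $h_i$ are flips of this coin. As $p\to0$, the first $n=\lceil t/p\rceil$ flips all equal $p$ with probability tending to $e^{-t}$. On that event $T_n\ge t$ and $V_n\to0$. So a nondecreasing threshold $q(V_n)$ with level $\alpha$ for all centered steps in $[-1,1]$ has
$$q(v)\ge\ln(1/\alpha)\quad\text{for every }v>0. \tag{2}$$

**The coin as data.** Now suppose the $Z_i$ are flips of the coin, and take $n=L/(2p)$. With probability at least $e^{-L}$, all $2n$ flips equal $p$. Then $T_n=Lp/2$ and $V_n=Lp^3/2$, so
$$T_n=(V_nL^2/4)^{1/3}.$$
The walk still exceeds the Gaussian scale $\sqrt{V_nL}$, but its height now vanishes with $V_n$.

### 2.1 Discussion

High dimension brings the additive term back. By [12], for every even $k$ there is a 15-regular bipartite multigraph on $k$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{14}<15/2$. Let $W$ be its adjacency matrix divided by 15, and let $J$ be the all-ones matrix. For $0<c\le1/(k+1)$, put
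$$G=ck(I-2W)+cJ. \tag{3}$$

This matrix annihilates the constant vector, is positive semidefinite on its orthogonal complement, and has diagonal at most 1. It is therefore the Gram matrix of $k$ vectors in the unit ball that sum to zero. If $Z$ is uniform on them, then
$$\mathbb P(h=c)\ge1-16/k .$$

Take $c=1/(k+1)$ and let $k\to\infty$. The walk reaches height $t$ with vanishing variance, with limiting probability at least $e^{-16t}$. So a threshold valid in all dimensions needs the additive term $\frac1{16}\ln(1/\alpha)$.

## 3 Two-Sample Mean Testing

Let the $Z_i$ be i.i.d. in the unit ball of $\mathbb R^d$, where $d=\infty$ means a separable Hilbert space. A *null* is any such law with $\mathbb EZ=0$. Upper bounds in this model apply directly to $Z=X-Y$. Lower bounds transfer, after rescaling, by taking $X=Z/2$ and $Y=0$.

Throughout, $0<\alpha\le1/16$, and $K$ denotes an absolute constant that may change between appearances.

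### 3.1 A Sequential Test

Define
$$Q_d(v,L)=\min\Big\{\sqrt{2vL}+\frac L3,\ \ 8\max\big(\sqrt{dvL},\,(\sqrt d\,vL^2)^{1/3}\big)\Big\},$$
keeping only the first entry when $d=\infty$.

**Theorem 1.** *Under every null, $\mathbb E\,e^{\lambda h-\psi h^2}\le1$ in each of the following cases:*

- *(a) $0<\lambda\le1$ and $\psi=\lambda^2/2$;*
- *(b) $0<\lambda<3$ and $\psi=\lambda^2/(2(1-\lambda/3))$;*
- *(c) $d<\infty$, $\lambda>0$ and $\psi=\max\{16d\lambda^2,\,64\sqrt d\,\lambda^3\}$.*

*Consequently, for all $v,L>0$,*
$$\mathbb P\big(\exists n:\ T_n\ge Q_d(v,L),\ V_n\le v\big)\le e^{-L}. \tag{4}$$
*If $v\ge2L$, the same holds with $\sqrt{2vL}$ in place of $Q_d(v,L)$.*

The first entry of $Q_d$ is the Bernstein–Freedman bound [8], with the observed sum of squares standing in for the true variance. Section 2.1 shows that its constant $1/3$ cannot go below $1/16$.

Inequality (4) treats one variance level at a time. A union bound over levels would cost an iterated logarithm both as $v\to\infty$ and as $v\to0$. The second cost is avoidable, because a single null can be nearly extremal at only boundedly many small scales.

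**Theorem 2 (Uniform Empirical Bernstein Inequality for Inner Products).** *There is an absolute constant $K_0$ such that the threshold*
$$q(v)=K_0\,Q_d\big(v,\ \ln(1/\alpha)+\ln\ln(e+v)\big) \tag{5}$$
*satisfies $\mathbb P(\exists n:T_n>q(V_n))\le\alpha$ under every null in dimension $d$.*

The test stores the same two scalars as that of [3].

### 3.2 A Matching Lower Bound

**Theorem 3.** *Let $q$ be nondecreasing, with $\mathbb P(\exists n:T_n>q(V_n))\le\alpha$ under every null in dimension $d$. Then*
$$q(v)\ge Q_d\big(v,\ln(1/\alpha)\big)/K\qquad\text{for every }v>0.$$

Thus (5) is optimal up to an absolute constant, simultaneously for all $d$, $\alpha$ and $v\le e^{1/\alpha}$. As $v\to\infty$, the classical LIL shows that its iterated logarithm cannot be dropped.

### 3.3 Power and Stopping Time

Under an alternative with mean difference $\delta$ and average covariance $\Sigma$, we have [3, Proposition 1]
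$$\mathbb Eh=\|\delta\|^2,\qquad \mathbb Eh^2=4\operatorname{tr}\Sigma^2+4\delta^\top\Sigma\delta+\|\delta\|^4 .$$
Let $\mathcal A_d(\mu,w)$ be the set of laws on the unit ball with $\mathbb Eh\ge\mu$ and $\mathbb Eh^2\le w$. Put
$$R_d(\mu,w)=\frac w{\mu^2}+\min\Big\{\frac1\mu,\ \frac{dw}{\mu^2}+\frac{d^{1/4}w^{1/2}}{\mu^{3/2}}\Big\}.$$

**Theorem 4.** *Let $\mu>0$ and $4\mu^2\le w\le1$.*

*(i) Under every law in $\mathcal A_d(\mu,w)$, the test (5) rejects with probability at least $1/2$ within*
$$K\,R_d(\mu,w)\,\big[\ln(1/\alpha)+\ln\ln(e+w/\mu)\big]$$
*steps.*

*(ii) There is a law in $\mathcal A_d(\mu,w)$ against which every level-$\alpha$ test based on $h_1,\dots,h_n$ needs $n\ge R_d(\mu,w)\ln(1/\alpha)/K$ to have power $1/2$.*

For $w\le\mu$ the bounds agree up to a constant. In that range the sequential test matches a batch test that is told the alternative. For fixed $w$ and $\mu\to0$, the iterated logarithm is the usual price of adaptation [7, 1].

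For comparison, take any test valid for all centered i.i.d. steps in $[-1,1]$. A step law with mean $\mu$ becomes centered when an atom of weight $\mu/(1+\mu)$ is mixed in at $-1$. The power at time $n$ is therefore at most $\alpha(1+\mu)^n$, so order $\mu^{-1}\ln(1/\alpha)$ steps are needed. For fixed $d$ and $w$ of order $\mu^2$, Theorem 4 needs only order $\mu^{-1/2}\ln(1/\alpha)$.

### 3.4 Discussion

**The norm bound.** If $\|Z\|\le B$, rescaling gives the optimal order
$$\sqrt{vL}+\min\Big\{B^2L,\ \sqrt{dvL}+(\sqrt d\,B^2vL^2)^{1/3}\Big\}.$$
Section 3.4 of [3] suggests that $B$ enters only inside the iterated logarithm. Theorem 3 rules this out. For fixed $d,v,\alpha$ the optimal threshold grows as $B^{2/3}$, while thresholds for general bounded steps grow as $B^2$.

**The lower tail.** The improvement is confined to the upper tail, which is the one the test uses. Take the coin of Section 2 as data, with $\pi=p/(1+p)$ and $n=\lfloor t/\pi^2\rfloor$. As $p\to0$, no step equals 1 with probability tending to $e^{-t}$. Given this event, the steps are i.i.d. with mean $-\pi^2/(1-\pi^2)$ and second moment $O(p^3)$. So $T_n\to-t$ and $V_n\to0$ in probability. A two-sided bound therefore needs the full additive term even when $d=1$.

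**Scope.** The lower bounds concern tests that read only the steps. Tests that keep a running vector, such as those in [13, 17], use more of the data and can be faster. We have not evaluated $K_0$.

## 4 Further Extensions

**Gaussian thresholds.** Let $F$ be a probability measure on $(0,1]$, and reject when
$$\int e^{\lambda T_n-\lambda^2V_n/2}\,dF(\lambda)>1/\alpha .$$
Theorem 1(a) and Ville's inequality give level $\alpha$, however skewed the data are.

This level is exact in the worst case. For symmetric $Z=\pm\epsilon$ with $\epsilon\to0$, the walk $T_n$ plotted against $V_n$ converges to Brownian motion, which crosses this boundary with probability $\alpha$ [15]. So these Gaussian boundaries need no finite-sample correction.

**Kernel tests.** Let $\kappa$ be a positive semidefinite kernel with separable feature space, $\kappa(x,x)\le1$, and $\mathbb E\kappa(X,X')=0$ under the null. Its feature vectors are centered, so the upper bounds for $d=\infty$ apply to $h_i=\kappa(X_{2i-1},X_{2i})$. This covers linear-time kernel Stein statistics [11] with bounded Stein kernel, whose steps need not be symmetric.

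## 5 Related Work

**Bernstein-based methods.** The closest inequality to Theorem 1 is that of Fan, Grama and Liu [6, Corollary 2.3]. For steps at least $-1$ it uses $\psi=-\lambda-\ln(1-\lambda)$, with $\lambda<1$. Howard et al. [9] built on it to sharpen [3], and later refinements include [18, 4, 14]. All of these hold for general bounded steps, so they are subject to (2) and to the $\mu^{-1}$ barrier of Section 3.3.

**Symmetry and skewness.** De la Peña [5] obtains the Gaussian exponent for symmetric steps. That covers the null of equal distributions, but not the null of equal means. Positive skewness is known to lighten the upper tail of a self-normalized sum asymptotically [16]. Our cubic bound (7) is a signed variant of the one behind [6, Corollary 2.2].

**Borrowed tools.** Hiding a mean in a rare atom is due to Bahadur and Savage [2]. The trace inequality in (11) is Welch's bound [19]. Gram matrices such as (3), which are positive semidefinite because a second eigenvalue is small, are standard in the study of equiangular lines [10].

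## 6 Conclusion

The inner-product walk admits lower thresholds than a general bounded walk. We have identified their optimal order in the variance, the level, the dimension and the norm bound. The best dimension-free additive constant lies between $1/16$ and $1/3$, and its value remains open.

## A Proof of Theorem 1

If $\mathbb Ee^{\lambda h-\psi h^2}\le1$, then $e^{\lambda T_n-\psi V_n}$ is a supermartingale, and Ville's inequality gives
$$\mathbb P(\exists n:T_n\ge t,\ V_n\le v)\le e^{-\lambda t+\psi v}. \tag{6}$$
The tail bounds then follow from three choices of $\lambda$:

- For $t=\sqrt{2vL}$ with $v\ge2L$, use (a) with $\lambda=\sqrt{2L/v}$.
- For the first entry of $Q_d$, use (b) with $1/\lambda=1/3+\sqrt{v/(2L)}$.
- For the second entry, use (c) with $\lambda=2L/t$, which gives $\psi v\le L$.

**Part (a).** The function $(1+x-x^3/3)e^{-x+x^2/2}$ has derivative $\frac13x^3(1-x)e^{-x+x^2/2}$. Its minimum on $(-\infty,1]$ is therefore at 0, so
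$$e^{x-x^2/2}\le1+x-x^3/3\qquad(x\le1). \tag{7}$$
Put $x=\lambda h$, and use $\mathbb Eh=0$ and (1).

**Part (b).** Let $\kappa=\min\{\lambda^3/3,\,4\lambda/3\}$. By (1), it suffices to show
$$e^{\lambda h-\psi h^2}\le1+\lambda h-\kappa h^3\qquad(|h|\le1).$$

If $h\le0$ and $\lambda\le2$, this follows from (7).

If $h\le0$ and $\lambda>2$, the right side is $1+y$ with $y=\frac\lambda3(3h-4h^3)$. Here $y\ge\lambda h$ and $|y|\le\min\{\lambda/3,\lambda|h|\}$. Hence
$$\ln(1+y)\ge y-\frac{y^2}{2(1-\lambda/3)}\ge\lambda h-\psi h^2 .$$

If $h>0$, put $x=\lambda h\le\lambda$. The right side is at least $\max\{1+x-x^3/3,\ 1-x/3\}$. The exponent on the left is at most $f(x)=\frac{x(6-5x)}{2(3-x)}$. There are four ranges:

- For $x\le1$, use (7).
- For $1<x\le6/5$, we have $e^{f(x)}\le e^{5/18}<1.6<1+x-x^3/3$.
- For $6/5<x\le8/5$, we have $e^{f(x)}\le1\le1+x-x^3/3$.
- For $x>8/5$, we have $f(x)\le-x/(3-x)\le\ln(1-x/3)$.

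**Part (c).** Write $h=\langle Z,Z'\rangle$, $r=\|Z\|$, and $U=Z/r$ when $r>0$. For $\varepsilon>0$ define
$$s=h\mathbf 1\{|h|\le\varepsilon\},\qquad m=\mathbb Es,\qquad D=\mathbb E\min\{h^2/\varepsilon^2,1\}.$$
Then $\mathbb Es^2\le\varepsilon^2D$ and $\mathbb P(|h|>\varepsilon)\le D$.

For $0\le\theta\le1/8$ and all real $x$,
$$e^{\theta x-x^2}\le1+\theta x\mathbf 1\{|x|\le1\}-\tfrac12\min\{x^2,1\}.$$
Indeed, for $|x|>1$ the left side is at most $e^{-7/8}<1/2$. For $|x|\le1$ it is at most
$$e^{\theta x}(1-0.63x^2)\le1+\theta x+\theta^2x^2-0.63(1-\theta)x^2 .$$
Taking $x=h/\varepsilon$ and $\theta=\lambda\varepsilon$ shows that
$$\lambda\varepsilon\le\tfrac18\ \text{ and }\ \lambda m\le\tfrac D2\quad\Longrightarrow\quad\mathbb Ee^{\lambda h-h^2/\varepsilon^2}\le1. \tag{8}$$

It remains to bound $m$. For any Borel set $S$,
$$\mathbb E[h;\ Z\in S\text{ or }Z'\in S]=-\mathbb E[h;\ Z,Z'\notin S]=-\|\mathbb E[Z;Z\notin S]\|^2\le0 .$$
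Therefore
$$m\le\mathbb E[s;\ Z,Z'\notin S]+\mathbb E\big[|h|\mathbf 1\{|h|>\varepsilon\};\ Z\in S\text{ or }Z'\in S\big]. \tag{9}$$
By Cauchy–Schwarz, the first term is at most $\mathbb P(Z\notin S)\,\varepsilon\sqrt D$. For $S=\{r\le\rho\}$, the second is at most $\rho D$.

Let $M_\rho=\mathbb E[UU^\top;\,r>\rho]$, which has trace $p_\rho=\mathbb P(r>\rho)$. When $r>\rho$ and $r'>\rho'$, we have $h^2\ge\rho^2\rho'^2\langle U,U'\rangle^2$. Since $\langle U,U'\rangle^2\le1$, it follows that
$$D\ge\min\{1,\rho^2\rho'^2/\varepsilon^2\}\,\operatorname{tr}(M_\rho M_{\rho'}). \tag{10}$$
In particular, for $\rho\le\sqrt\varepsilon$,
$$p_\rho^2/d\le\operatorname{tr}M_\rho^2\le D\varepsilon^2/\rho^4 . \tag{11}$$
Combining (9) and (11) gives
$$m\le\big(\rho+\sqrt d\,\varepsilon^2/\rho^2\big)D\qquad(0<\rho\le\sqrt\varepsilon). \tag{12}$$

For $\lambda\le1$, (c) follows from (a). For $\lambda>1$, take $\varepsilon=\psi^{-1/2}$ and $\rho=\min\{\sqrt\varepsilon,1/(4\lambda)\}$. Then $\lambda\varepsilon\le1/8$ and $\lambda\rho\le1/4$, while
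$$\lambda\sqrt d\,\varepsilon^2/\rho^2=\max\{\lambda\sqrt d\,\varepsilon,\ 16\lambda^3\sqrt d\,\varepsilon^2\}\le1/4 .$$
Now (8) and (12) give (c). ∎

## B Proof of Theorem 2

Fix a null with $h\not\equiv0$, and keep the notation of Appendix A. For $d<\infty$ define
$$a(\varepsilon)=\max\{\sqrt d\,\varepsilon,\ (\sqrt d\,\varepsilon^2)^{1/3}\},\qquad\eta(\varepsilon)=\frac{\max\{m,0\}}{a(\varepsilon)D}.$$
Taking $\rho=\min\{\sqrt\varepsilon,(\sqrt d\,\varepsilon^2)^{1/3}\}$ in (12) shows that $\eta(\varepsilon)\le2$. The next lemma says that few scales come close to this bound.

**Lemma 5.** *For $0<\eta\le1$, at most $(2/\eta)^K$ dyadic scales $\varepsilon=2^{-j}\le d^{-1/2}$ have $\eta(\varepsilon)\ge\eta$.*

*Proof.* Call these scales critical. Here $\lesssim$, $\gtrsim$ and $\asymp$ hide factors of at most $(2/\eta)^K$. Only $O(\ln(2/\eta))$ dyadic scales satisfy $\eta^3/64<d\varepsilon<4/\eta^2$, so two ranges remain.

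**Range 1: $d\varepsilon\ge4/\eta^2$.** Here $a=\sqrt d\,\varepsilon$. Let $\varepsilon_1<\varepsilon_2$ be critical, index their quantities accordingly, and put $\Lambda=\varepsilon_2/\varepsilon_1$. Since $\varepsilon_2\le d^{-1/2}\le a_1$, Cauchy–Schwarz gives
$$\mathbb E|s_2-s_1|\le\varepsilon_2\sqrt{D_1D_2}\le a_1\sqrt{D_1D_2}.$$

Apply (9) at scale $\varepsilon_2$ with $S=\{r\le\sqrt{\varepsilon_2}\}$. We have $\sqrt{\varepsilon_2}\le\eta a_2/2$, and (11) gives $\mathbb P(Z\notin S)\le\sqrt{dD_2}$. Hence
$$\tfrac12\eta a_2D_2\le\mathbb E[s_2;Z,Z'\notin S]\le\sqrt{dD_2}\,\varepsilon_1\sqrt{D_1}+\mathbb E|s_2-s_1|\le2a_1\sqrt{D_1D_2}.$$
So $\sqrt{D_2/D_1}\le4/(\eta\Lambda)$. On the other hand,
$$\eta a_1D_1\le m_1\le m_2+\mathbb E|s_2-s_1|\le2a_2D_2+a_1\sqrt{D_1D_2}.$$
Dividing by $a_1D_1$ gives $\eta\le36/(\eta^2\Lambda)$. Thus $\Lambda\lesssim1$, and this range contains $\lesssim1$ critical scales.

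**Range 2: $d\varepsilon\le\eta^3/64$.** Here $a^3=\sqrt d\,\varepsilon^2$. We show that each critical scale pins down a sizable fraction of the spectrum of $\Gamma=\mathbb EZZ^\top$, and that few scales can share an eigenvalue.

*Step 1: sizes.* For a critical scale put
$$\rho=\frac{\eta a}4,\qquad x=\frac2{\sqrt\eta},\qquad p_*=\frac{a\sqrt D}\varepsilon,\qquad\sigma=\frac D{p_*}=\frac{ap_*}{\sqrt d},$$
and write $M=M_\rho$ and $p=p_\rho$. The restriction on $\varepsilon$ ensures $\varepsilon\le\rho\le xa\le\sqrt\varepsilon$.

Criticality and (9) give $p\ge3\eta p_*/4$. Applying (11) at $\rho$ and at $xa$ then gives
$$p\asymp p_*,\qquad\operatorname{tr}M^2\lesssim p_*^2/d,\qquad\mathbb P(r>xa)\le p_*/x^2=\eta p_*/4 .$$
Since $\rho\ge\varepsilon$, we also have
$$\operatorname{tr}(M\Gamma)=\mathbb E[\langle U,Z'\rangle^2;\ r>\rho]\le D .$$

*Step 2: $\Gamma$ has $\gtrsim d$ eigenvalues that are $\asymp\sigma$.* Put $b=\eta/(16x)$. Let $\Pi_-$ project onto the eigenspaces of $\Gamma$ with eigenvalue below $b^2D/p$, and let
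$$S'=\{\rho<r\le xa,\ \|U-\Pi_-U\|\le b\}.$$
For $Z\in S'$ we have $|h|\le xa(|\langle\Pi_-U,Z'\rangle|+b)$. By Cauchy–Schwarz,
$$\mathbb E[|h|\mathbf 1\{|h|>\varepsilon\};Z\in S']\le xa\Big(\sqrt{p\cdot\tfrac{b^2D}p\cdot D}+bD\Big)=\frac{\eta aD}8 .$$

Apply (9) with $S=\{r\le\rho\}\cup S'$. Its second term is at most $\rho D+\eta aD/4=\eta aD/2$, so $\mathbb P(Z\notin S)\ge\eta p_*/2$. Removing the event $r>xa$ leaves
$$\mathbb P\big(r>\rho,\ \|U-\Pi_-U\|>b\big)\ge\eta p_*/4 .$$
Hence $\operatorname{tr}(M(I-\Pi_-))\ge\theta p_*$, where $\theta=b^2\eta/4$.

Let $\Pi_+$ project onto the eigenspaces with eigenvalue above $2\sigma/\theta$. From $\operatorname{tr}(M\Gamma)\le D$ we get $\operatorname{tr}(M\Pi_+)\le\theta p_*/2$. So the projection $\Pi=I-\Pi_--\Pi_+$ satisfies
$$\operatorname{rank}\Pi\ge\frac{(\operatorname{tr}M\Pi)^2}{\operatorname{tr}M^2}\gtrsim d .$$
All eigenvalues of $\Gamma$ on its range are $\asymp\sigma$.

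*Step 3: counting.* Suppose this range has at least $N$ critical scales. Since $\Gamma$ has $d$ eigenvalues, Step 2 yields $N'\gtrsim N$ scales that share one. Their values $\sigma_i$ are then comparable.

For these scales let $H_i=M_i/p_i$, which has trace 1. When $a_i\le a_j$, apply (10) at scale $\varepsilon_i$ with radii $\rho_i,\rho_j$. Using $D_i\asymp\sigma_ip_i$ and $p_j\asymp\sigma_j\sqrt d/a_j$, we get
$$\operatorname{tr}(H_iH_j)\lesssim\frac{a_j}{\sqrt d}\max\Big\{1,\frac{a_i}{\sqrt d\,a_j^2}\Big\}\le\frac1d\Big(\sqrt d\,a_j+\frac{a_i}{a_j}\Big).$$
The $a_j$ are distinct terms of a geometric sequence with ratio $2^{2/3}$, and $\sqrt d\,a_j\le1$. For each $i$, the sum over $j$ with $a_j\ge a_i$ is therefore $\lesssim1/d$. Thus
$$\frac{N'^2}d\le\operatorname{tr}\Big[\Big(\sum_iH_i\Big)^2\Big]\lesssim\frac{N'}d ,$$
which gives $N\lesssim1$. ∎

*Proof of Theorem 2.* Let $L=\ln(1/\alpha)$, and take $K_0$ sufficiently large. No rejection occurs when $V_n=0$.

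For $j\ge1$, apply (4) with $v=2^j$ and $\ln(4j^2/\alpha)$ in place of $L$. The function $Q_d$ is nondecreasing in each argument and jointly homogeneous of degree one. So these events cover all rejections with $V_n\in(2^{j-1},2^j]$. Their total probability is below $\alpha/2$.

Again by (4), the event that $V_n\le1$ and $T_n\ge K_0L/3$ for some $n$ has probability at most $\alpha/4$. This finishes the proof for $d=\infty$.

For $d<\infty$ and $0<V_n\le1$, choose $\varepsilon=2^{-j}$, $j\ge0$, with $L\varepsilon^2/4<V_n\le L\varepsilon^2$. Then
$$q(V_n)\ge K_0L\min\{1/3,\ 4a(\varepsilon)\}.$$
Any rejection not yet covered therefore has $T_n\ge4K_0La(\varepsilon)$ and $a(\varepsilon)<1$. In particular $\varepsilon\le d^{-1/2}$.

By (8), we may use (6) with $\psi=\varepsilon^{-2}$ and $\lambda=\min\{1/(8\varepsilon),\,1/(2\eta(\varepsilon)a(\varepsilon))\}$. Since $a(\varepsilon)/\varepsilon\ge2^{j/3}$, the probability at scale $j$ is at most $e^{L-K_0Ly_j}$, where
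$$y_j=\min\{2^{j/3}/2,\ 2/\eta(2^{-j})\}\ge1/2 .$$
By Lemma 5, at most $(4y)^K$ of these indices have $y_j\le y$. Hence $\sum_je^{-y_j}\le K$, and
$$\sum_je^{L-K_0Ly_j}\le Ke^{L-K_0L/4}\le\alpha/4 .\qquad∎$$

## C Hard Pairs of Distributions

Both lower bounds come from the following construction.

**Lemma 6.** *Let $\mu>0$ and $4\mu^2\le w\le1$. In dimension $d$ there are a null $P_0$ and a law $P_1\in\mathcal A_d(\mu,w)$ such that*
$$\Delta:=\mathrm{KL}\big(\text{law of }h\text{ under }P_1\,\big\|\,\text{law of }h\text{ under }P_0\big)\le K/R_d(\mu,w).$$

*Proof.* Put
$$c=\frac w{4\mu},\qquad\theta=\frac{2\mu}{\sqrt w}\le1,\qquad A=\min\Big\{\frac1c,\ 4d+\frac{2d^{1/4}}{\sqrt c}\Big\}.$$
Then $R_d(\mu,w)=(4+A)/\theta^2$.

If $A\le600$, let $Z=\pm w^{1/4}$, with mean 0 under $P_0$ and mean $\sqrt\mu$ under $P_1$. Then $h=\pm\sqrt w$, and the $\chi^2$ bound gives $\Delta\le\mu^2/w=\theta^2/4$. This suffices.

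Suppose $A>600$. It is enough to find a pair with
$$\mathbb E_1h\ge c,\qquad\mathbb E_1h^2\le4c^2,\qquad\Delta\le K/A .$$
Indeed, replace $Z$ by 0 with probability $1-\theta$ under both laws. This multiplies both moments by $\theta^2$. By convexity, it multiplies $\Delta$ by at most $\theta^2$.

**Case 1: $cd^{3/2}\ge1/44$.** Then $A\le\min\{1/c,18d\}$. Let $k$ be the largest even integer at most $A/18$. We have $32\le k\le d$, $c\le1/(k+1)$ and $k\ge A/20$.

Take $P_0$ from (3), and let $P_1$ be a point mass at a vector of norm $\sqrt c$. Then $\Delta\le-\ln(1-16/k)\le32/k$.

In the remaining cases $cd^{3/2}<1/44$, so $A\le3d^{1/4}/\sqrt c$.

**Case 2: $d<64$.** Let $P_0$ be the coin of Section 2 with $p=\sqrt c$, and let $P_1$ be the point mass at $p$. Then $\Delta=2\ln(1+p)\le2\sqrt c\le K/A$.

**Case 3: $d\ge64$.** Let $k$ be the largest even integer at most $d/2$, and take $W$ from Section 2.1. Put
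$$\pi=\sqrt{11ck^{3/2}}\le\tfrac12,\qquad u=c\sqrt k,\qquad\beta=\frac{(1-\pi)u+ck}\pi,\qquad\gamma=\frac{(1-\pi)\beta-ck}\pi .$$
Then $2ck\le\beta\le2ck/\pi$ and $0\le\gamma\le2ck/\pi^2$. Consider the $2k\times2k$ matrix
$$G=cJ+\begin{pmatrix}uI&-\beta I\\-\beta I&\gamma I+\frac{2\beta^2}u(I-W)\end{pmatrix}.$$

By the choice of $\beta$ and $\gamma$, it annihilates $((1-\pi)\mathbf 1,\pi\mathbf 1)$. On vectors constant on each block, it thus acts as a singular symmetric $2\times2$ matrix with positive first entry, which is positive semidefinite. Each eigenvector of $W$ orthogonal to $\mathbf 1$ has eigenvalue $\nu\le1/2$, and contributes the block
$$\begin{pmatrix}u&-\beta\\-\beta&\gamma+\frac{2\beta^2}u(1-\nu)\end{pmatrix}\succeq0 .$$
So $G$ is the Gram matrix of vectors $x_1,\dots,x_k,y_1,\dots,y_k\in\mathbb R^d$. They lie in the unit ball, because
$$\|x_i\|^2=c+u\le1,\qquad\|y_i\|^2=c+\gamma+\frac{2\beta^2}u\le\frac{11ck^{3/2}}{\pi^2}=1 .$$

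Let $P_1$ be uniform on the $x_i$. Then $h=c+u$ with probability $1/k$, and $h=c$ otherwise. So $\mathbb E_1h\ge c$ and $\mathbb E_1h^2=c^2(2+2/\sqrt k)\le4c^2$.

Under $P_0$, draw a uniform index $i$, and return $y_i$ with probability $\pi$ and $x_i$ otherwise. This law is centered, because its weight vector lies in the kernel of $G$. Two draws with different indices have inner product $c$ unless both are $y$-vectors with adjacent indices. Therefore
$$P_0(h=c+u)\ge\frac{(1-\pi)^2}k,\qquad P_0(h=c)\ge\Big(1-\frac1k\Big)\Big(1-\frac{15\pi^2}{k-1}\Big).$$
It follows that
$$\Delta\le-\frac2k\ln(1-\pi)-\ln\Big(1-\frac{15\pi^2}{k-1}\Big)\le\frac{20\pi}k\le\frac{K\sqrt c}{d^{1/4}}\le\frac KA .\qquad∎$$

## D Proofs of Theorems 3 and 4

The function $R_d$ is jointly homogeneous of degree $-1$. The definitions also give
$$R_d(t,v)\le1/L\ \Longrightarrow\ t\ge Q_d(v,L)/8, \tag{13}$$
$$\sqrt x\,Q_d(v,L)\le Q_d(v,xL)\le x\,Q_d(v,L)\qquad(x\ge1). \tag{14}$$

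For the pair in Lemma 6, let $E$ be an event determined by $h_1,\dots,h_n$ and independent randomness, with $P_1(E)\ge1/2$. Data processing gives
$$n\Delta\ge\tfrac12\ln(1/P_0(E))-\ln2 .$$
Since $\alpha\le1/16$, it follows that
$$P_0(E)\le\alpha\ \Longrightarrow\ n\ge R_d(\mu,w)\ln(1/\alpha)/K. \tag{15}$$
This proves Theorem 4(ii).

*Proof of Theorem 3.* Fix $v>0$ and $t>\max\{q(v),0\}$. For every $n$, the event $E=\{T_n\ge t,\ V_n\le v\}$ has probability at most $\alpha$ under every null.

We must have $t^2>v$. Otherwise take symmetric $Z=\pm(v/n)^{1/4}$ with $n$ large. Then $V_n=v$, and the central limit theorem gives $\mathbb P(E)>1/8$.

Choose $n\ge\max\{64t^2/v,\ v/4\}$, and apply Lemma 6 with $\mu=2t/n$ and $w=v/(4n)$. The inequalities of Chebyshev and Markov give
$$P_1(T_n<t)\le\frac v{4t^2}\le\frac14,\qquad P_1(V_n>v)\le\frac14 .$$
So (15) applies. Since $R_d(\mu,w)\ge nR_d(t,v)/16$, we get $R_d(t,v)\le K/\ln(1/\alpha)$. By (13) and (14), $t\ge Q_d(v,\ln(1/\alpha))/K$. Now let $t$ decrease to $\max\{q(v),0\}$. ∎

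*Proof of Theorem 4(i).* Write $R=R_d(\mu,w)$ and $L=\ln(1/\alpha)+\ln\ln(e+w/\mu)$. Take $n=\lceil K_1RL\rceil$ with $K_1\ge16$. The inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
$$T_n\ge n\mu/2\quad\text{and}\quad V_n\le4nw .$$

Since $Rw\le(w/\mu)^2+w/\mu$, we have
$$\ell:=\ln(1/\alpha)+\ln\ln(e+4nw)\le KL\ln K_1 .$$
Therefore
$$R_d(n\mu/2,\,4nw)\le\frac{16R}n\le\frac{K\ln K_1}{K_1\ell}.$$
For a large enough absolute $K_1$, (13) and (14) give $n\mu/2>K_0Q_d(4nw,\ell)=q(4nw)$. As $q$ is nondecreasing, the test has rejected by time $n$ on the event above. ∎
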